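\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\scost}{sep}
\DeclareMathOperator{\osc}{osc}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\F}{\mathbb F}

\begin{document}
\begin{frontmatter}

\title{The Residual Threshold in Partial Path Interception:
Completeness, Dichotomies, and Running-Time Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

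\begin{abstract}
In partial path interception (PPI), one deletes a cheapest set of
vertices from a DAG so that at most \(k\) terminals still reach a given
sink. Xu proved that PPI parameterized by \(k\) is in XP and is
W[1]-hard, at depth two with weights and at depth three with unit costs.
We determine the exact class in both models.
With binary-encoded costs, PPI is W[P]-complete, even at depth two with
bounded degrees away from the sink.
With unit costs it is W[1]-complete, and hardness holds at depth two
with intermediate in-degree three.
Unit-cost instances of depth two and leaf fan-out \(p\) are solvable in
time \(2^{O(pk)}|I|^{O(1)}\), which proves a conjecture of Xu.
In each model we obtain a dichotomy over all bounds on depth, in-degree,
and out-degree.
Using a recent constraint-satisfaction algorithm of Gaspers, we solve
unit-cost PPI on all DAGs in time
\(2^{O(k^2)}|I|^{O(k/(\log k)^{1/4})}\).
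Under the Satisfiability Hypothesis of Stearns and Hunt, time
\(2^{k^{O(1)}}|I|^{O(k^{1-\varepsilon})}\) is impossible for every
\(\varepsilon>0\), already with unit costs at depth two.
\end{abstract}

\begin{keyword}
Partial path interception \sep parameterized complexity \sep
W[P]-completeness \sep important cuts \sep flow interdiction
\end{keyword}
\end{frontmatter}

\section{Introduction}

A system that derives a query from erasable premises can protect the
query by storing intermediate consequences. \citet{xu} analyzed the case
in which every derived object needs all of its parents and premises are
lost independently with equal probability. The chance of recovery then
depends only on how many premises have a path to the query that avoids
the stored objects. A reliability target becomes an upper bound \(k\) on
this number, and choosing what to store becomes a partial cut problem.

\subsection{Problem and contributions}

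An instance of \emph{partial path interception} (PPI) is a DAG with
vertex costs, a terminal set \(V_0\), a sink \(q\), and a \emph{residual
threshold} \(k\), written \(N^*\) by Xu. The task is to delete vertices
of least total cost so that at most \(k\) terminals reach \(q\). Trying
every set of \(k\) terminals takes time \(|V_0|^k|I|^{O(1)}\), where
\(|I|\) is the input length.

Xu's classification shows W[1]-hardness in \(k\) for weighted instances
of depth two and for unit-cost instances of depth three
\citep[Theorems~4.4 and~4.6]{xu}. Its only general upper bound is XP.
We strengthen both hardness theorems and prove matching membership
results. This answers the first two questions of
\citet[Section~4.5]{xu}, and the third under a different hypothesis.

\begin{enumerate}[leftmargin=6mm]
\item \emph{Weighted instances.}
PPI with binary-encoded costs is W[P]-complete, even at depth two with
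bounded degrees away from the sink. With polynomially bounded costs it
is W[SAT]-hard, and so W[\(t\)]-hard for every \(t\)
(Theorem~\ref{thm:weighted}). Both statements hold at depth three when
the leaves are undeletable and each reaches at most five vertices. The
first question therefore has a negative answer unless
\(\mathrm{FPT}=\mathrm{W[P]}\).

\item \emph{Unit costs.}
Unit-cost PPI is in W[1] on all DAGs. It is W[1]-hard at depth two with
intermediate in-degree three, and at depth three with in- and
out-degrees at most two away from the sink (Theorem~\ref{thm:unit}).
At depth two it is FPT in \(k\) plus the leaf fan-out
(Theorem~\ref{thm:fpt}). This settles both parts of the second question
and proves the conjecture stated there.

\item \emph{The exponent.}
The third question concerns the gap, for unit costs, between the
exponent \(O(k)\) and a lower bound of order \(\sqrt k\) under the
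Exponential Time Hypothesis (ETH). Using a theorem of \citet{gaspers},
we obtain time \(2^{O(k^2)}|I|^{O(k/(\log k)^{1/4})}\)
(Theorem~\ref{thm:fast}). Under the Satisfiability Hypothesis (SH), we
exclude time \(2^{k^{O(1)}}|I|^{O(k^{1-\varepsilon})}\)
(Theorem~\ref{thm:sh}). For weighted instances, the factor \(|V_0|^k\)
cannot be lowered to \(|V_0|^{(1-\varepsilon)k}\) unless exhaustive
search for CNF-SAT can be improved exponentially
(Corollary~\ref{cor:enum}).
\end{enumerate}

Table~\ref{tab:landscape} shows the resulting classification.

\begin{table}[ht]
\centering\small
\caption{Complexity in \(k\) on canonical instances of depth at most
\(d\) in which \(G-q\) has in-degree at most \(a\) and out-degree at most
\(p\). Entries marked \(\dagger\) follow from \citet{xu}.}
\label{tab:landscape}
\begin{tabular}{@{}lll@{}}
\toprule
Bounds & Binary-encoded costs & Unit costs\\
\midrule
\(\min\{d,a,p\}=1\), or \(d=a=p=2\)
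 & polynomial\(^\dagger\) & polynomial\(^\dagger\)\\
\(d=2,\ a=2,\ p\ge3\) & W[P]-complete & polynomial\(^\dagger\)\\
\(d=2,\ a\ge3,\ 2\le p<\infty\) & W[P]-complete & FPT\\
\(d=2,\ a\ge3,\ p=\infty\) & W[P]-complete & W[1]-complete\\
\(d\ge3,\ a\ge2,\ p\ge2\) & W[P]-complete & W[1]-complete\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\paragraph*{Interdiction and rank reduction}
PPI is flow interdiction in which only source arcs may be removed.
\citet{guo} proved that flow interdiction is W[1]-hard in the
interdiction budget. \citet{drange} proved W[1]-hardness for minimum
cuts whose \(k\) most expensive edges are free. We know of no earlier
hardness beyond W[1] for this parameter, and Corollary~\ref{cor:flow}
shows that the directed problem is W[P]-complete. Our gate weights
follow the idea of the geometrically scaled capacities used by
\citet{gss} to prove maximum flow P-complete. At depth two, unit-cost
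PPI is rank reduction in a transversal matroid. The embedding in
Lemma~\ref{lem:embed} is a variant of the reduction of \citet{jv} for
that problem.

\paragraph*{Important cuts}
Important separators are due to \citet{marx06}. The argument that a
suitably pushed cut contains an important cut for each vertex it
separates comes from \citet{mr} and, for digraphs, \citet{chm}. We apply
it in a residual network, where the relevant cut has at most \(k\) arcs
however large the optimum is.

\paragraph*{Exponential-time hypotheses}
Xu's running-time lower bounds assume ETH. Preprints by OpenAI and
Anthropic from October 2026 refute that hypothesis; see \citet{mit} for
an account and \citet{gaspers} for a proof and a generalization. Our
lower bounds assume instead SH \citep{sh} or the hypothesis of
\citet{cnf} on CNF formulas of unbounded width. Both remain open
\citep{mit}.

\paragraph*{Routing and codes}
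Routing a formula through a sparse pattern is a standard source of
near-linear exponents for \emph{colored} problems \citep{marx10}. We use
the product-network routing of \citet{ba}. PPI has no colors, and the
main step in Section~\ref{sec:exponent} is to enforce them with a tensor
code. Its analysis combines the Wronskian bound of \citet{gk} with a
discrete Brascamp--Lieb inequality \citep{bcct,cdksy}. \citet{bcdz} used
such a combination for list recovery.

\subsection{Organization}

Section~\ref{sec:model} fixes notation and states the results we cite.
Sections~\ref{sec:weighted} and~\ref{sec:unit} treat weighted and
unit-cost instances. Section~\ref{sec:exponent} proves the lower bound
under SH, and Section~\ref{sec:discussion} discusses what remains open.

\section{Model and Preliminaries}
\label{sec:model}

Logarithms are binary, \([n]=\{1,\dots,n\}\), and algorithms are
deterministic.

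\subsection{Instances and Structural Classes}

\begin{definition}[PPI]
An instance has a DAG \(G\), a sink \(q\), terminals
\(V_0\subseteq V(G)\setminus\{q\}\), nonnegative rational costs \(c\) on
\(V(G)\setminus\{q\}\), and an integer \(k\ge0\). A \emph{cache} is a set
\(S\subseteq V(G)\setminus\{q\}\). A terminal is \emph{exposed} if it lies
outside \(S\) and reaches \(q\) in \(G-S\). We write \(\OPT\) for the least
cost of a cache with at most \(k\) exposed terminals. The decision problem
asks whether \(\OPT\le\theta\), and its parameter is \(k\). Every vertex
except \(q\) may be cached unless it is declared \emph{forbidden}.
\end{definition}

\begin{definition}[Structural classes]
An instance is \emph{canonical} if all vertices reach \(q\) and the
terminals, also called \emph{leaves}, are exactly the sources. Its
\emph{depth} is the number of arcs of a longest path. For
\(d,a,p\in\{1,2,\dots,\infty\}\), the class \(\cC(d,a,p)\) consists of the
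canonical instances of depth at most \(d\) in which \(G-q\) has in-degree
at most \(a\) and out-degree at most \(p\). At depth two, \(V_1\) denotes
the set of \emph{intermediate} vertices, those outside \(V_0\cup\{q\}\),
and \(p\) bounds the leaf \emph{fan-out}.
\end{definition}

For \(Y\subseteq V_0\), let \(\scost(Y)\) be the least cost of a cache
under which no member of \(Y\) is exposed. One maximum-flow computation
finds it, and by definition
\begin{equation}
  \OPT=\min_{X\subseteq V_0,\ |X|\le k}\scost(V_0\setminus X).
  \label{eq:enum}
\end{equation}

\begin{lemma}[Polynomial form at depth two]
\label{lem:energy}
Consider a canonical depth-two instance with no arc from a leaf to
\(q\). For \(X\subseteq V_0\) and \(y\in\{0,1\}^{V_0}\), put
\[
  E_X(y):=\sum_{b\in V_0\setminus X}c(b)\,y_b
  -\sum_{x\in V_1}c(x)\prod_{b\in N^-(x)}y_b .
\]
Then \(\scost(V_0\setminus X)=c(V_1)+\min_yE_X(y)\).
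\end{lemma}

\begin{proof}
Given \(y\), cache each leaf \(b\notin X\) with \(y_b=1\) and each
intermediate vertex having a parent of value zero. This costs
\(c(V_1)+E_X(y)\) and exposes only leaves of \(X\). Conversely, let \(S\)
expose only leaves of \(X\), and set \(y_b=1\) exactly when
\(b\in S\cup X\). All parents of an uncached intermediate vertex have
value one, so \(c(S)\ge c(V_1)+E_X(y)\).
\end{proof}

\subsection{Results Used}

\begin{proposition}[{\citealp[Theorem~4.2, Corollary~4.3, Theorem~4.5]{xu}}]
\label{prop:xu}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item PPI is polynomial-time solvable on graphs of bounded treewidth.
\item Unit-cost PPI is polynomial-time solvable on \(\cC(2,2,\infty)\).
\item On \(\cC(2,\infty,p)\) with all leaves forbidden, the optimum can be
computed in time \(2^{O(pk)}|I|^{O(1)}\).
\end{enumerate}
\end{proposition}

We take the following facts from \citet{fg}. A problem is in W[P] if it
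can be decided in polynomial time with \(O(k\log|I|)\) nondeterministic
bits. Deciding whether a Boolean circuit accepts an input with exactly
\(k\) ones is W[P]-complete, and the same problem for formulas is
W[SAT]-complete. Model checking of existential first-order sentences,
parameterized by sentence length, is in W[1].

In a digraph \(D\), let \(R_b(C)\) be the set of nodes reachable from
\(b\) after the arc set \(C\) is deleted. The set \(C\) is a
\emph{\((b,s)\)-cut} if \(s\notin R_b(C)\). It is \emph{important} if it
is an inclusion-minimal \((b,s)\)-cut and no \((b,s)\)-cut \(C'\) has
\(|C'|\le|C|\) and \(R_b(C')\supsetneq R_b(C)\).

\begin{proposition}[{\citealp[Chapter~8]{book}}]
\label{prop:important}
A digraph has at most \(4^k\) important \((b,s)\)-cuts of size at most
\(k\), and they can be listed in time \(4^k\) times a polynomial.
\end{proposition}

The \emph{width} of a constraint is the sum of the logarithms of the
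domain sizes of its variables.

\begin{proposition}[{\citealp[Theorem~27]{gaspers}}]
\label{prop:csp}
Let constraints take values in a commutative ring, with widths that are
at most \(B\) and sum to \(L\). The sum over all assignments of the
product of the constraint values can be computed with
\(2^{O(L/\sqrt{\log(2+L/B)})}\) operations after reading the input.
\end{proposition}

We need only the case of \(m\) binary constraints over domains of size at
most \(N\). Take \(B=2\log N\), so that \(L\le mB\), and count solutions
modulo a power of two exceeding the number of assignments. This decides
satisfiability in time
\begin{equation}
  N^{O(m/\sqrt{\log(2+m)})}
  \label{eq:csp}
\end{equation}
times a polynomial in the input length.

Finally, we use SH in the following equivalent form
\citep[Lemma~2.1]{mit}: for no \(\varepsilon>0\) can 3-SAT with \(n\)
variables and \(m\) clauses be solved in time
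\(2^{O((n+m)^{1-\varepsilon})}\).

\section{Weighted Instances}
\label{sec:weighted}

We let the \(k\) exposed leaves select an input of a circuit, and we let
the minimum cut evaluate the circuit. The cost of the evaluation must not
depend on the input, since it would otherwise outweigh the output bit.
We therefore give each gate one variable per input pair. Exactly one of
them is active, and each contributes the same amount when active.

\subsection{Evaluating a Circuit by a Minimum Cut}

In this subsection, \(k\ge2\), \(\ell\ge1\), and \(C\) is a circuit with
\(k\) blocks of \(\ell\) input bits and \(\sigma\) gates. Each gate
computes a nonconstant Boolean function of two incoming wires, and the
last gate is the output. Call \(C\) \emph{shallow} if its depth is
\(O(\log\sigma)\) and each gate has at most two outgoing wires.

\begin{lemma}[Circuit polynomial]
\label{lem:circuit}
In time polynomial in \(k2^\ell+\sigma\), one can construct an integer
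\(\tau>0\) and an expression
\[
  Q=\sum_v h_v\,v-\sum_t w_t\,m_t
\]
in \(k2^\ell\) \emph{selectors} and \(4\sigma\) \emph{gate variables}, with
the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The first sum ranges over the gate variables. Each \(m_t\) is a
product of one or two distinct variables, and every variable occurs in
some \(m_t\).
\item All \(h_v\) and \(w_t\) are positive integers. If \(C\) is shallow,
they are bounded by a polynomial in \(k2^\ell+\sigma\).
\item \(C\) is satisfiable if and only if \(Q\le-\tau\) under some Boolean
assignment in which exactly \(k\) selectors equal one.
\end{enumerate}
\end{lemma}

\begin{proof}
The selectors are \(z_{i,a}\) for \(i\in[k]\) and \(a\in\{0,1\}^\ell\).
Each gate \(g\) has variables \(y_{g,\alpha\beta}\) for
\(\alpha,\beta\in\{0,1\}\). If \(u\) is bit \(j\) of block \(i\), let
\(Y_{u,\gamma}\) be the sum of the \(z_{i,a}\) with \(a_j=\gamma\). If
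\(u\) is a gate, let \(Y_{u,\gamma}\) be the sum of the
\(y_{u,\alpha\beta}\) for which \(u\) maps \((\alpha,\beta)\) to
\(\gamma\). None of these sums is empty. In reverse topological order,
define
\[
  \lambda_g:=2+4\sum_{\text{wires }g\to g'}\lambda_{g'},
\]
and put \(\Lambda:=\sum_g\lambda_g\). Writing \(u(g)\) and \(v(g)\) for the
inputs of \(g\), let
\[
  P:=\sum_g\lambda_g\sum_{\alpha,\beta}y_{g,\alpha\beta}
  \bigl(3-2Y_{u(g),\alpha}-2Y_{v(g),\beta}\bigr)-Y_{\mathrm{out},1}.
\]

Suppose that exactly one selector \(z_{i,a_i}\) in each block equals one.
We claim that
\begin{equation}
  \min_yP=-\Lambda-C(a_1,\dots,a_k).
  \label{eq:evaluation}
\end{equation}
Call \(y\) \emph{correct at \(g\)} if \(y_{g,\alpha\beta}=1\) exactly for
the pair that \(g\) receives on input \((a_1,\dots,a_k)\). Take a minimizer
\(y\), and suppose that \(g\) is the first gate at which it is incorrect.
The sums \(Y_{u(g),\alpha}\) and \(Y_{v(g),\beta}\) then indicate the true
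values of the two incoming wires. So the bracket multiplying
\(y_{g,\alpha\beta}\) is \(-1\) for the true pair and at least \(1\) for the
other pairs. Flipping one wrong variable of \(g\) lowers the summand of
\(g\) by at least \(\lambda_g\).

The flip changes one of \(Y_{g,0},Y_{g,1}\) by one. This changes the later
summands by at most \(4\lambda_{g'}\) for each wire \(g\to g'\), and the
output term by at most one. These changes total at most \(\lambda_g-1\),
contradicting minimality. Hence \(y\) is correct everywhere. Each gate
contributes \(-\lambda_g\), which proves \eqref{eq:evaluation}.

Expand \(P\) without merging terms, and let \(B\) be one more than the
total weight of its negative terms. Thus \(P>-B\) under every assignment.
Put
\[
  Q:=P-B\sum_{i<i'}\sum_{a,a'}z_{i,a}z_{i',a'},
  \qquad
  \tau:=B\binom k2+\Lambda+1 .
\]
If exactly \(k\) selectors equal one and two of them share a block, the
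double sum is at most \(\binom k2-1\), and \(Q>-B\binom k2>-\tau\).
Otherwise the double sum is \(\binom k2\) and \eqref{eq:evaluation}
applies. This proves (iii).

All coefficients have polynomial bit length. In a shallow circuit,
\(\lambda_g\) grows by a factor of at most nine per level, so all
coefficients are polynomially bounded.
\end{proof}

\begin{proposition}[Simulation with bounded degrees]
\label{prop:simulation}
For each of \(\cC(2,2,3)\), \(\cC(2,3,2)\), and \(\cC(3,2,2)\), one can
construct in time polynomial in \(k2^\ell+\sigma\) an instance of that
class with threshold \(k\) and positive integer costs, which is a YES
instance exactly when \(C\) is satisfiable. There is also such an
instance in \(\cC(2,2,\infty)\) with only \(k2^\ell+4\sigma\) terminals.
If \(C\) is shallow, the costs are polynomially bounded.
\end{proposition}

\begin{proof}
\emph{Reducing occurrences.}
Let \(L\) be one more than the total weight of the negative terms of
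\(Q\). For a variable \(v\) and new variables \(v',v''\), consider the
gadgets
\[
  Lv'-Lvv'
  \qquad\text{and}\qquad
  Lv'+Lv''-2Lvv'v''.
\]
Each is zero if its new variables are all zero or if all its variables
are one. In every other case it is at least \(L\).

For each variable \(v\) occurring in \(r\) negative terms, add a chain of
\(r\) gadgets, the first of which copies \(v\). Use the same kind of gadget
throughout. With the first kind, each gadget copies the variable \(v'\) of
its predecessor. With the second kind, it copies the variable \(v''\) of
its predecessor. Replace the \(i\)th negative occurrence of \(v\) by the
variable \(v'\) of the \(i\)th gadget, and call the result \(Q'\).

Each original variable now occurs in one negative term. With the first
gadget, negative terms have degree at most two and each variable occurs in
at most three of them. With the second, the degree is at most three and
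each variable occurs in at most two.

For fixed values of the original variables, the minimum of \(Q'\) over the
new variables is \(Q\). Indeed, setting every copy equal to its original
gives \(Q\). If all gadgets vanish, every copy is at most its original, so
\(Q'\ge Q\). If some gadget does not vanish, it outweighs all the terms
inherited from the negative part of \(Q\), and again \(Q'\ge Q\). For the
instance in \(\cC(2,2,\infty)\), simply take \(Q':=Q\).

\smallskip\noindent
\emph{The instance.}
Let \(T\) be the sum of the absolute values of all coefficients of \(Q'\),
and put \(M:=(k+1)T+1\). Create a leaf for every variable. A selector costs
\(2M\), and any other leaf costs its positive coefficient in \(Q'\). Each
negative term becomes an intermediate vertex, whose parents are the
variables of the term and whose cost is its weight. Give each selector one
more intermediate vertex, of cost \(M\), having that selector as its only
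parent. Join all intermediate vertices to \(q\), and set
\[
  \theta:=c(V_1)-kM-\tau .
\]
The three choices of \(Q'\) give instances in \(\cC(2,2,3)\),
\(\cC(2,3,2)\), and \(\cC(2,2,\infty)\).

Let \(|X|\le k\). With \(z\) ranging over selectors, the function in
Lemma~\ref{lem:energy} is
\begin{equation}
  E_X=M\sum_{z\notin X}z-M\sum_{z\in X}z+Q'_X,
  \label{eq:selectors}
\end{equation}
where \(Q'_X\) is \(Q'\) without the positive terms of the variables in
\(X\). Note that \(|Q'_X|\le T\). If \(X\) consists of \(k\) selectors and
these are exactly the selectors of value one, then \(E_X=-kM+Q'\). In all
other cases \(E_X\ge-(k-1)M-T>-kM\). By \eqref{eq:enum} and
Lemma~\ref{lem:circuit}, \(\OPT\le\theta\) if and only if \(C\) is
satisfiable.

\smallskip\noindent
\emph{Depth three.}
In the instance from \(\cC(2,3,2)\), consider each intermediate vertex
\(x\) with three parents. Redirect two of its incoming arcs to a new vertex
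\(x'\) of cost \(c(x)\), and add \(x'\to x\). A cache can always use \(x\)
in place of \(x'\), so the optimum is unchanged. The result lies in
\(\cC(3,2,2)\).
\end{proof}

\subsection{The Weighted Dichotomy and Its Consequences}

\begin{theorem}[Weighted dichotomy]
\label{thm:weighted}
PPI with binary-encoded costs is in \textup{W[P]}. On \(\cC(d,a,p)\) it is
polynomial-time solvable if \(\min\{d,a,p\}=1\) or \(d=a=p=2\). On every
other class \(\cC(d,a,p)\) it is \textup{W[P]}-complete, and it is
\textup{W[SAT]}-hard with polynomially bounded positive integer costs.
\end{theorem}

\begin{proof}
For membership, guess \(X\) in \eqref{eq:enum} and compute a minimum cut.

If \(\min\{d,a,p\}=1\), the underlying graph of \(G-q\) is a forest. If
\(d=a=p=2\), it has maximum degree two. In both cases \(G\) has treewidth at
most three, and Proposition~\ref{prop:xu}(i) applies.

Every other class contains one of the three bounded-degree classes of
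Proposition~\ref{prop:simulation}. Given a circuit with \(n\ge2\) inputs
and a weight \(2\le k\le n\), put \(\ell:=\lceil\log n\rceil\). Prepend a
decoder that checks that \(k\) blocks of \(\ell\) bits name distinct inputs
and sets exactly those inputs to one. The new circuit has polynomial size
and is satisfiable exactly when the old one accepts an input of weight
\(k\). Proposition~\ref{prop:simulation} gives W[P]-hardness.

Starting from a formula, the same step yields a formula of polynomial
size. It can be rebalanced to logarithmic depth in polynomial time
\citep{spira}. The circuit is then shallow, so the costs are polynomially
bounded.
\end{proof}

\begin{corollary}[Bounded reachable regions]
With all leaves forbidden, PPI is \textup{W[P]}-complete on canonical
instances of depth three in which each leaf reaches at most five vertices,
counting itself and \(q\). With polynomially bounded costs it is
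\textup{W[SAT]}-hard on this class.
\end{corollary}

\begin{proof}
Take an instance in \(\cC(2,3,2)\). Attach a new forbidden source
\(b'\to b\) to each leaf \(b\), and make \(b'\) the terminal in place of
\(b\). The caches and their numbers of exposed terminals are unchanged. The
source \(b'\) reaches itself, \(b\), at most two intermediate vertices, and
\(q\). The membership proof is unaffected by forbidden vertices.
\end{proof}

\begin{corollary}[Conditional optimality of enumeration]
\label{cor:enum}
Suppose that, for some \(\varepsilon\in(0,1)\) and some function \(f\), PPI
on \(\cC(2,2,\infty)\) with polynomially bounded integer costs is solvable
in time \(f(k)|V_0|^{(1-\varepsilon)k}|I|^{O(1)}\). Then CNF-SAT with \(n\)
variables and \(m\) clauses is solvable in time
\(O(2^{(1-\varepsilon/2)n})\,m^{O(1)}\).
\end{corollary}

\begin{proof}
Fix a large constant \(k\), put \(\ell:=\lceil n/k\rceil\), and write the
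formula as a shallow circuit with \(\sigma=O(nm)\) gates. If
\(\sigma>2^\ell\), then for large \(n\) we have \(2^n=m^{O(k)}\), and
exhaustive search suffices. Otherwise Proposition~\ref{prop:simulation}
gives an instance with at most \((k+4)2^\ell\) terminals and length
\((k2^\ell)^{O(1)}\). It is solved in time
\(O_k(2^{(1-\varepsilon)n+O(n/k)})\), which is within the bound when \(k\)
is large enough.
\end{proof}

\begin{corollary}[Flow interdiction]
\label{cor:flow}
Deciding whether the deletion of at most \(k\) arcs reduces the maximum flow
of a directed network to at most \(\theta\) is \textup{W[P]}-complete in
\(k\) for binary-encoded capacities. It is \textup{W[SAT]}-hard for
polynomially bounded integer capacities.
\end{corollary}

\begin{proof}
For membership, guess the arcs. For hardness, take a depth-two instance
from Proposition~\ref{prop:simulation}. Add a source with an arc of capacity
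\(c(b)\) to each leaf \(b\), and give capacity \(c(x)\) to all arcs incident
with an intermediate vertex \(x\). Deleting the source arcs of \(X\) leaves
maximum flow \(\scost(V_0\setminus X)\), so YES instances are preserved.

Conversely, suppose that deleting at most \(k\) arcs leaves flow at most
\(\theta\). A deleted arc of capacity \(M\) can be replaced by the source arc
of its selector. Let \(X\) be the set of selectors whose source arcs are now
deleted. Every other deleted arc has capacity at most \(T\). If \(|X|<k\),
then by \eqref{eq:selectors} the remaining flow is at least
\(c(V_1)-(k-1)M-(k+1)T>\theta\). So \(|X|=k\), and
\(\scost(V_0\setminus X)\le\theta\).
\end{proof}

\section{Unit-Cost Instances}
\label{sec:unit}

From now on, every vertex other than \(q\) costs one and may be cached.

\subsection{A Formulation by Important Cuts}

We may assume \(1\le k<|V_0|\). We may also assume that the terminals are
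sources. Otherwise, attach a new source to each terminal and make it the
terminal instead, which does not change the optimum.

Build a network with a source \(s\), the sink \(q\), the terminals, and
nodes \(v^-,v^+\) for each other vertex \(v\). Write \(b^+=b\) for terminals
and \(q^-=q\). The arcs are \(s\to b\) for \(b\in V_0\), all
\(v^-\to v^+\), and \(u^+\to v^-\) for each arc \(u\to v\) of \(G\). Let
\(\delta^-(Z)\) be the set of network arcs entering a node set \(Z\).

Fix a maximum family of arc-disjoint \(s\)--\(q\) paths, and let \(\mu\) be
its size. Form a digraph \(D\) by keeping the arcs of these paths and
reversing all other arcs. Let \(\partial Z\) be the set of arcs of \(D\)
leaving \(Z\). If \(q\in Z\) and \(s\notin Z\), each path enters \(Z\) once
more than it leaves, so
\begin{equation}
  |\delta^-(Z)|=\mu+|\partial Z|.
  \label{eq:residual}
\end{equation}
The sink side of a minimum cut therefore has \(\partial Z=\varnothing\).
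Hence the set \(R_0\) of nodes reachable from \(q\) in \(D\) avoids \(s\),
and \(\partial R_0=\varnothing\). For a terminal \(b\), let \(\cI_b\) be the
family of important \((b,s)\)-cuts of \(D\) with at most \(k\) arcs.

\begin{lemma}[Important-cut formulation]
\label{lem:cuts}
Put \(\rho:=\min\{|\partial Z|:s\notin Z,\ |Z\cap V_0|\ge k\}\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item \(\OPT=\mu-k+\rho\), and \(\rho\le k\).
\item For some \(Z\) attaining \(\rho\), the set \(\partial Z\) contains a
member of \(\cI_b\) for every terminal \(b\in Z\).
\item \(\rho\) is the minimum of \(|C_1\cup\dots\cup C_k|\) over distinct
terminals \(b_1,\dots,b_k\) and cuts \(C_i\in\cI_{b_i}\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Delete the source arcs of \(X\). The arc-disjoint \(s\)--\(q\) paths
that remain correspond to paths of \(G\) from \(V_0\setminus X\) that are
disjoint except at \(q\). By Menger's theorem,
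\[
  \scost(V_0\setminus X)
  =\min_{q\in Z,\ s\notin Z}\bigl(|\delta^-(Z)|-|Z\cap X|\bigr).
\]
So \(\OPT\) is the minimum of \(|\delta^-(Z)|-\min\{k,|Z\cap V_0|\}\) over
these sets \(Z\). Adding a terminal to \(Z\) raises \(|\delta^-(Z)|\) by at
most one, so we may require \(|Z\cap V_0|\ge k\). Now apply
\eqref{eq:residual}. The condition \(q\in Z\) can be dropped, because
\(\partial(Z\cup R_0)\subseteq\partial Z\). Finally,
\(\OPT\le\scost(V_0)=\mu\) gives \(\rho\le k\).

(ii) Let \(Z\) be inclusion-maximal among the sets attaining \(\rho\). For a
terminal \(b\in Z\), put \(R:=R_b(\partial Z)\subseteq Z\) and
\(C:=\partial R\). Then \(C\subseteq\partial Z\) and \(R_b(C)=R\). Suppose
that a \((b,s)\)-cut \(C'\) has \(|C'|\le|C|\) and
\(R':=R_b(C')\supsetneq R\). All arcs of \(C\) have their tails in \(R'\),
and \(\partial R'\subseteq C'\). Hence
\[
  \partial(Z\cup R')\subseteq(\partial Z\setminus C)\cup C'.
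\]
So \(Z\cup R'\) attains \(\rho\), and maximality gives \(R'\subseteq Z\).
Paths from \(b\) inside \(R'\) then avoid \(\partial Z\). Thus
\(R'\subseteq R\), a contradiction. A \((b,s)\)-cut properly contained in
\(C\) would be such a set \(C'\), so \(C\) is also inclusion-minimal. As
\(|C|\le\rho\le k\), we have \(C\in\cI_b\).

(iii) By (ii), the minimum is at most \(\rho\). Conversely, the set
\(Z:=\bigcup_iR_{b_i}(C_i)\) avoids \(s\), contains \(k\) terminals, and has
\(\partial Z\subseteq\bigcup_iC_i\).
\end{proof}

\subsection{Membership and Algorithms}

\begin{proposition}[{Membership in W[1]}]
\label{prop:w1}
Unit-cost PPI on arbitrary DAGs is in \textup{W[1]}.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:cuts}(i), it suffices to test \(\rho\le r\) for a given
\(r\le k\). In FPT time, build a \((k+1)\)-ary relation with one tuple for
each terminal \(b\) and each \(C\in\cI_b\). The tuple lists \(b\) and the
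arcs of \(C\), padded with a dummy constant. By Lemma~\ref{lem:cuts}(iii),
\(\rho\le r\) holds exactly when there are elements \(e_1,\dots,e_r\) and
\(k\) tuples with distinct first entries, all of whose other entries are the
dummy or some \(e_j\). This is an existential sentence whose length is
bounded in terms of \(k\).
\end{proof}

\begin{theorem}[Bounded fan-out at depth two]
\label{thm:fpt}
On \(\cC(2,\infty,p)\), the unit-cost optimum can be computed in time
\(2^{O(pk)}|I|^{O(1)}\).
\end{theorem}

\begin{proof}
Subdivide every arc from a leaf to \(q\). A cache can use the leaf in place
of the new vertex, so the optimum is unchanged, and the fan-out is now at
most \(p+1\). Let \(F(j)\) be the optimum with threshold \(j\) and all leaves
forbidden. Return the smallest of the following numbers:
\begin{enumerate}[label=(\alph*)]
\item \(F(j)+j-k\), for \(k\le j<2k\);
\item \(\mu-k+|\partial R|\), where \(R\) contains at least \(k\) terminals
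and is either \(R_0\) or a set \(R_b(C)\) with \(C\in\cI_b\).
\end{enumerate}
Propositions~\ref{prop:xu}(iii) and~\ref{prop:important} give the running
time. Each number in (a) is at least \(\OPT\), since a cache exposing at most
\(j\) leaves becomes feasible after adding at most \(j-k\) of them. Each
number in (b) is at least \(\OPT\) by Lemma~\ref{lem:cuts}(i).

Take \(Z\) from Lemma~\ref{lem:cuts}(ii). For each terminal \(b\in Z\), choose
\(C_b\in\cI_b\) inside \(\partial Z\). If \(R_0\) or some \(R_b(C_b)\) contains
at least \(k\) terminals, then (b) attains \(\OPT\). Otherwise, start with
\(R_0\) and add the sets \(R_b(C_b)\) one at a time, stopping when the union
\(Z'\) first contains \(j\ge k\) terminals. Then \(j<2k\), \(q\in Z'\),
\(s\notin Z'\), and \(\partial Z'\subseteq\partial Z\). By
\eqref{eq:residual},
\[
  |\delta^-(Z')|\le\mu+\rho=\OPT+k .
\]
Let \(S\) be the set of intermediate vertices with a parent outside \(Z'\).
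Caching \(S\) exposes only terminals of \(Z'\), so \(|S|\ge F(j)\). The set
\(\delta^-(Z')\) contains \(j\) source arcs. For each \(x\in S\), it also
contains an arc of a path \(b\to x^-\to x^+\to q\) with \(b\notin Z'\). All
these arcs are distinct. Hence \(F(j)+j\le\OPT+k\), and (a) attains \(\OPT\).
\end{proof}

\begin{theorem}[A sublinear exponent]
\label{thm:fast}
For \(k\ge2\), the unit-cost optimum on an arbitrary DAG can be computed in
time \(2^{O(k^2)}|I|^{O(k/(\log k)^{1/4})}\).
\end{theorem}

\begin{proof}
We test \(\rho\le r\) for each \(r\le k\). Put
\(h:=\lceil(\log k)^{1/4}\rceil\). Let \(N=4^k|I|^{O(1)}\) bound both the
number of arcs of \(D\) and the number of pairs \((b,C)\) with
\(C\in\cI_b\). Fix a linear order on the terminals.

Enumerate all unions \(F\) of at most \(k/h\) listed cuts that satisfy
\(|F|\le r\). For each \(F\), enumerate all sequences \(J_1,\dots,J_k\) of
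subsets of \([r-|F|]\) of size at most \(h\). For each choice, form the
following system. It has variables \(e_1,\dots,e_{r-|F|}\), ranging over the
arcs of \(D\). For each \(i\in[k]\), it has one variable ranging over the
triples \((b_i,C_i,\psi_i)\) in which \(C_i\in\cI_{b_i}\) and
\(\psi_i:J_i\to C_i\setminus F\) is a bijection. The constraints are
\[
  b_i<b_{i+1}\quad(i<k),
  \qquad
  \psi_i(j)=e_j\quad(i\in[k],\ j\in J_i).
\]
A solution gives cuts for \(k\) distinct terminals, all contained in
\(F\cup\{e_1,\dots,e_{r-|F|}\}\). So \(\rho\le r\) by
Lemma~\ref{lem:cuts}(iii).

Conversely, suppose that \(b_1<\dots<b_k\) have cuts \(C_i\in\cI_{b_i}\) whose
union has at most \(r\) arcs. Start with \(F=\varnothing\), and add a cut
\(C_i\) to \(F\) whenever \(|C_i\setminus F|>h\). This stops after at most
\(k/h\) steps. Numbering the arcs of \(\bigcup_iC_i\setminus F\) then gives
sets \(J_i\) whose system is satisfiable.

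There are at most \((N+1)^{k/h}2^{k^2}\) systems. Each has at most
\((h+1)k\) binary constraints over domains of size at most \(h!\,N\). By
\eqref{eq:csp}, each is solved in time \((h!\,N)^{O(hk/\sqrt{\log k})}\).
Both \(k/h\) and \(hk/\sqrt{\log k}\) are \(O(k/(\log k)^{1/4})\), and
\((h!\,4^k)^{O(k)}=2^{O(k^2)}\).
\end{proof}

\subsection{Hardness and the Unit-Cost Dichotomy}

\begin{lemma}[Small unions at depth two]
\label{lem:embed}
Let \(\cF\) be a family of at least \(K\ge1\) sets, each of size at most
\(w\), and let \(U\ge0\) be an integer. In polynomial time, one can construct
a unit-cost instance in \(\cC(2,w+1,\infty)\) with threshold \(k=K+U\), which
is a YES instance exactly when some \(K\) members of \(\cF\) have a union of
size at most \(U\).
\end{lemma}

\begin{proof}
Create a leaf for each element of \(\bigcup\cF\). For each \(A\in\cF\), create
a private leaf and an intermediate vertex whose parents are that leaf and the
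elements of \(A\). Join the intermediate vertices to \(q\), and set
\(\theta:=|\cF|-K\). Given \(K\) sets with a union of size at most \(U\), cache
the intermediate vertices of all other sets. At most \(K+U\) leaves are
exposed.

Conversely, let a feasible cache of cost at most \(\theta\) contain \(j\)
leaves and omit the intermediate vertices of \(e\) sets, whose union has size
\(u\). The cost bound gives \(e-j\ge K\). At least \(e+u-j\) leaves are
exposed, so \(e+u-j\le K+U\). Hence \(e\ge K\) and \(u\le U\).
\end{proof}

\begin{proposition}[Depth three with degrees two]
\label{prop:depth3}
Unit-cost PPI is \textup{W[1]}-hard on \(\cC(3,2,2)\).
\end{proposition}

\begin{proof}
Let \((H,\kappa)\) be an instance of \textsc{Clique} with \(\kappa\ge3\). We
may assume that \(H\) has minimum degree at least two and at least
\(\binom\kappa2\) edges.

For a vertex \(v\) with incident edges \(e_1,\dots,e_{\deg v}\), create
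\emph{ports} \(x_{v,e_1},\dots,x_{v,e_{\deg v}}\). For \(i<\deg v\), create a
vertex \(w_{v,i}\) with parents \(x_{v,e_i}\) and \(x_{v,e_{i+1}}\) and an arc
to \(q\). For each edge \(e=uv\), create two leaves, each with arcs to
\(x_{u,e}\) and \(x_{v,e}\). The instance lies in \(\cC(3,2,2)\). Put
\[
  W:=\sum_v(\deg v-1),\qquad
  k:=\kappa(\kappa-1),\qquad
  \theta:=W-k+\kappa .
\]

Given a \(\kappa\)-clique, cache every \(w_{v,i}\) with \(v\) outside it. For
\(v\) in the clique, cache the ports of \(v\) that belong to non-clique edges.
The cost is \(W-\kappa(\kappa-2)=\theta\), and only the \(k\) leaves of the
clique edges are exposed.

Conversely, let \(\scost(V_0\setminus X)\le\theta\). Enlarging \(X\) if
necessary, assume \(|X|=k\). An \emph{assignment} matches the two leaves of
each edge bijectively to its endpoints. Let \(n_v\) be the number of leaves of
\(X\) assigned to \(v\), and put \(U:=\{v:n_v>0\}\). The ports of \(v\)
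alternate with the vertices \(w_{v,i}\) along an undirected path, so every
proper subset of these ports can be matched to distinct vertices \(w_{v,i}\).
We obtain
\[
  \sum_v\min\{\deg v-1,\ \deg v-n_v\}=W-k+|U|
\]
paths from \(V_0\setminus X\) that are disjoint except at \(q\). Thus
\(|U|\le\kappa\) for every assignment.

Choose an assignment maximizing \(|U|\). Suppose that \(n_v\ge2\) and that a
leaf of \(X\) belonging to the edge \(uv\) is assigned to \(v\). Then
\(u\in U\), since otherwise swapping the two leaves of \(uv\) would enlarge
\(U\). So a vertex with \(n_v\ge2\) has at least \(n_v\) neighbors in \(U\). In
particular, \(n_v\le\kappa-1\) for all \(v\). Since
\(\sum_vn_v=\kappa(\kappa-1)\), we get \(|U|=\kappa\) and \(n_v=\kappa-1\ge2\)
on \(U\). Hence \(U\) is a clique.
\end{proof}

\begin{theorem}[Unit-cost dichotomy]
\label{thm:unit}
Unit-cost PPI on \(\cC(d,a,p)\) is FPT in \(k\) if \(\min\{d,a,p\}=1\), if
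\(d=a=2\), or if \(d=2\) and \(p<\infty\). On every other class
\(\cC(d,a,p)\), and on arbitrary DAGs, it is \textup{W[1]}-complete.
\end{theorem}

\begin{proof}
The three tractable cases follow from Theorem~\ref{thm:weighted},
Proposition~\ref{prop:xu}(ii), and Theorem~\ref{thm:fpt}. Every other class
contains \(\cC(3,2,2)\) or \(\cC(2,3,\infty)\). The former is hard by
Proposition~\ref{prop:depth3}. For the latter, apply Lemma~\ref{lem:embed} to
the edge set of a graph with \(K=\binom\kappa2\) and \(U=\kappa\), which
expresses \textsc{Clique}. Membership is Proposition~\ref{prop:w1}.
\end{proof}

\section{A Lower Bound on the Unit-Cost Exponent}
\label{sec:exponent}

The reductions from \textsc{Clique} square the parameter. To avoid this
loss, we place a formula on a grid and use one set for each valid labeling
of each axis-parallel line. Lemma~\ref{lem:embed} cannot require one set per
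line, however, and many labelings of a single line might have a small union.
We prevent this by encoding the labels so that any small collection of
labelings of one line is nearly disjoint.

\subsection{Codes with Few Collisions}

The first lemma is a form of the discrete Brascamp--Lieb inequality. We
include the usual proof by critical subspaces \citep{bcct,cdksy}.

\begin{lemma}[Subspace inequality]
\label{lem:bl}
Let \(\varphi\) be a monotone real function on the subspaces of a finite
vector space \(V\), with \(\varphi(0)=0\) and
\(\varphi(A)+\varphi(B)\le\varphi(A\cap B)+\varphi(A+B)\). Let
\(U_1,\dots,U_w\) be subspaces, and let \(c_1,\dots,c_w\ge0\) satisfy
\[
  \sum_ic_i\dim(W\cap U_i)\le\dim W
  \qquad\text{for all subspaces }W .
\]
Then \(\sum_ic_i\varphi(U_i)\le\varphi(V)\).
\end{lemma}

\begin{proof}
Induct on \(\dim V\), the case \(V=0\) being trivial. Discard the \(U_i\) that
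are zero. Taking \(W=U_i\) gives \(c_i\le1\), so the admissible vectors \(c\)
form a polytope. We may assume that \(c\) is a vertex of it. If no constraint
with \(0\ne W\ne V\) is tight, then at most one \(c_i\) is nonzero, and
monotonicity gives the claim.

Otherwise, fix such a tight \(W\). The hypothesis holds in \(W\) for the
subspaces \(U_i\cap W\). It also holds in \(V/W\) for the subspaces
\((U_i+W)/W\), by tightness and the identity
\[
  \dim\bigl((W'\cap(U_i+W))/W\bigr)=\dim(W'\cap U_i)-\dim(W\cap U_i)
  \qquad(W'\supseteq W).
\]
Apply induction in both spaces, using \(A/W\mapsto\varphi(A)-\varphi(W)\) in
the quotient. Then
\begin{align*}
  \sum_ic_i\varphi(U_i)
  &\le\sum_ic_i\varphi(U_i\cap W)
    +\sum_ic_i\bigl(\varphi(U_i+W)-\varphi(W)\bigr)\\
  &\le\varphi(W)+\bigl(\varphi(V)-\varphi(W)\bigr).\qedhere
\end{align*}
\end{proof}

Fix positive integers \(h\le w\), \(K\ge2\), and \(s\ge2K\), and a prime field
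\(\F\) with \(|\F|>\max\{hs,w,K^2\}\). Encode a polynomial over \(\F\) of
degree less than \(hs\) by the word whose \(i\)th symbol, for \(i\in[w]\),
lists its first \(s\) Taylor coefficients at \(i\). These words form the
\emph{multiplicity code} \(\cK\subseteq(\F^s)^w\). By the Chinese remainder
theorem, projection to the first \(h\) symbols is an isomorphism from \(\cK\)
to \((\F^s)^h\).

\begin{lemma}[Few collisions]
\label{lem:code}
Let \(A\) be a finite \(\F\)-vector space, and let \(X\) be a set of \(j\) words
of \(\cK\otimes A\subseteq(\F^s\otimes A)^w\), where \(1\le j\le K\). If
\(X_i\) is the set of their \(i\)th symbols, then
\[
  \sum_{i=1}^w\bigl(j-|X_i|\bigr)\le2h(j-1)\log K .
\]
\end{lemma}

\begin{proof}
Applying a random linear functional on \(A\) annihilates a given nonzero word
with probability at most \(1/|\F|<K^{-2}\). So some functional maps \(X\)
injectively into \(\cK\), and it does not increase any \(|X_i|\). We may thus
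regard \(X\) as a set of polynomials. Let \(V\) be its span, and let
\(U_i\subseteq V\) consist of the polynomials divisible by \((x-i)^s\).

Let \(W\subseteq V\) have dimension \(t\), where \(1\le t\le K\le s/2\).
Consider the Wronskian \(\det(f_a^{(b-1)})_{a,b\in[t]}\) of a basis
\(f_1,\dots,f_t\) of \(W\). It has degree less than \(ths\), and a change of
basis multiplies it by a nonzero scalar. For a monic basis with distinct
degrees \(d_a\), its coefficient of degree \(\sum_ad_a-\binom t2\) is the
Vandermonde determinant of the \(d_a\). This is nonzero because
\(d_a<|\F|\). Extending a basis of \(W\cap U_i\) shows that the Wronskian
vanishes at \(i\) to order at least \((s-t+1)\dim(W\cap U_i)\). Since
\(s-t+1>s/2\),
\[
  \sum_i\dim(W\cap U_i)\le2h\dim W .
\]

Let \(\xi\) be uniform on \(X\), and put \(\varphi(U):=H(\xi\mid\xi+U)\), where
\(H\) is Shannon entropy. This function is monotone, with \(\varphi(0)=0\) and
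\(\varphi(V)=\log j\). The cosets \(\xi+U\) and \(\xi+U'\) together determine
\(\xi+(U\cap U')\), and each determines \(\xi+U+U'\). Submodularity of entropy
therefore gives the inequality required of \(\varphi\) in
Lemma~\ref{lem:bl}. With \(c_i=1/(2h)\), that lemma yields
\(\sum_i\varphi(U_i)\le2h\log j\).

Partition \(X\) by its \(i\)th symbol into classes of sizes
\(n_1,\dots,n_{|X_i|}\). Since \(n\log n\ge2(n-1)\) for positive integers
\(n\),
\[
  j\,\varphi(U_i)=\sum_an_a\log n_a\ge2\bigl(j-|X_i|\bigr).
\]
Hence \(\sum_i(j-|X_i|)\le hj\log j\le2h(j-1)\log K\).
\end{proof}

\subsection{Enforcing One Word per Line}

Fix \(r\ge2\). A \emph{line} is an axis-parallel line of the grid \([w]^r\).
We now take \(K:=rw^{r-1}\), the number of lines, and put
\(\Sigma:=(\F^s)^{\otimes r}\). For a direction \(t\in[r]\), let
\(\cK_t\subseteq\Sigma^w\) be the code \(\cK\otimes A\) in which \(\cK\) acts on
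the \(t\)th tensor factor and \(A\) is the product of the other factors. Thus
\(|\cK_t|=|\Sigma|^h\). A word \(f\in\cK_t\), placed on a line \(L\) of
direction \(t\), defines the \emph{line set}
\[
  \{(u,f(u)):u\in L\}\subseteq[w]^r\times\Sigma .
\]

\begin{lemma}[Rigidity of line sets]
\label{lem:rigid}
Assume \(w>r^2(r+1)h\log K\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item Every array \([h]^r\to\Sigma\) extends to an array \([w]^r\to\Sigma\)
whose restriction to each line of direction \(t\) lies in \(\cK_t\).
\item If \(K\) distinct line sets have a union of size at most \(w^r\), then
there is exactly one of them on each line, and they are the restrictions of a
single array \([w]^r\to\Sigma\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Arrays \([w]^r\to\Sigma\) are the elements of \(((\F^s)^w)^{\otimes r}\).
Those in \(\cK^{\otimes r}\) have the required restrictions. The \(r\)th tensor
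power of the isomorphism \(\cK\to(\F^s)^h\) is restriction to \([h]^r\), which
is therefore onto.

(ii) Let \(j_L\) be the number of chosen sets on the line \(L\). These numbers
average to one, so
\[
  \Delta:=\sum_L|j_L-1|=2\sum_{L:\,j_L\ge1}(j_L-1).
\]
For a point \(u\), let \(\osc(u)\) be the largest minus the smallest of the
\(r\) numbers \(j_L\) with \(L\ni u\). The largest exceeds their mean by at
least \(\osc(u)/r\), and the means sum over all points to \(wK/r=w^r\).

Let \(n_{u,L}\) be the number of distinct symbols at \(u\) among the sets
chosen on \(L\). The number of elements of the union above \(u\) is at least
\[
  \max_{L\ni u}n_{u,L}\ge\max_{L\ni u}j_L-\sum_{L\ni u}(j_L-n_{u,L}).
\]
Sum over \(u\), and apply Lemma~\ref{lem:code} to each line with \(j_L\ge1\).
The size of the union is at least
\begin{equation}
  w^r+\frac1r\sum_u\osc(u)-h\Delta\log K .
  \label{eq:union}
\end{equation}

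Choose independent uniform points \(u,u'\), and lines \(L\ni u\) and
\(L'\ni u'\) in independent uniform directions. Then \(L\) and \(L'\) are
independent and uniform. Change the coordinates of \(u\) to those of \(u'\) one
at a time, obtaining \(u=u_0,\dots,u_r=u'\). Each \(u_t\) is uniform, and
consecutive points share a line, so
\(|j_L-j_{L'}|\le\sum_{t=0}^r\osc(u_t)\). As \(\mathbb E\,j_{L'}=1\),
\[
  \frac\Delta K=\mathbb E\,|j_L-1|\le\mathbb E\,|j_L-j_{L'}|
  \le\frac{r+1}{w^r}\sum_u\osc(u).
\]
Thus \eqref{eq:union} is at least
\[
  w^r+\Delta\Bigl(\frac{w}{r^2(r+1)}-h\log K\Bigr).
\]
The bracket is positive, so \(\Delta=0\). There is therefore one set on each
line, and the union has at least one element above each of the \(w^r\) points.
By the size bound, it has exactly one.
\end{proof}

\subsection{The Reduction from Satisfiability}

\begin{lemma}[Routing a formula along lines]
\label{lem:routing}
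Given a 3-CNF formula with \(m\ge h^r\) clauses, one can construct in
polynomial time an equisatisfiable system of Boolean constraints with
\(3(2r+1)\lceil m/h^r\rceil\) variables at each point of \([h]^r\), in which
the variables of each constraint lie on one axis-parallel line.
\end{lemma}

\begin{proof}
Let \(\Omega:=[h]^r\times[3\lceil m/h^r\rceil]\). Place the variable
occurrences of the formula at distinct elements of \(\Omega\), with those of
each clause at the same grid point. Let \(\pi\) be a permutation of \(\Omega\)
that cycles through the occurrences of each variable and fixes the unused
elements.

We factor \(\pi\) in the standard way \citep{ba}. A permutation of a product
\(A\times B\) defines an \(|A|\)-regular bipartite multigraph on two copies of
\(B\), with an edge from the \(B\)-coordinate of each element to that of its
image. Properly color the edges with \(A\), using K\H{o}nig's theorem. First
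change the \(A\)-coordinate of each element to its color. Next permute \(B\)
within each color. Finally correct the \(A\)-coordinate. Each step is a
permutation. Recursing on the middle step for all colors at once gives
\(\pi=\pi_{2r+1}\circ\dots\circ\pi_1\), where each \(\pi_t\) changes only one
of the \(r+1\) coordinates.

Introduce Boolean variables \(x_t(\omega)\) for \(0\le t\le2r\) and
\(\omega\in\Omega\), and write \(x_{2r+1}:=x_0\). Impose the clauses on
\(x_0\), and require \(x_t(\pi_t(\omega))=x_{t-1}(\omega)\) for
\(1\le t\le2r+1\). A given \(x_0\) extends to a solution of these equations
exactly when \(x_0\circ\pi=x_0\), that is, when all occurrences of each
variable agree. Every constraint involves one grid point or two points on a
common line.
\end{proof}

\begin{theorem}[A near-linear exponent is necessary under SH]
\label{thm:sh}
Assume SH. For all constants \(\varepsilon\in(0,1)\) and \(\gamma\ge1\),
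unit-cost PPI on canonical instances of depth two has no algorithm with
running time \(2^{O(k^\gamma)}|I|^{O(k^{1-\varepsilon})}\).
\end{theorem}

\begin{proof}
Suppose that there is such an algorithm. Fix
\[
  r:=\lceil2/\varepsilon\rceil,
  \qquad
  \eta:=\frac1{2\gamma r(r+1)} .
\]
Take a 3-CNF formula with \(m\) clauses and no unused variables, where \(m\)
is sufficiently large. Put
\[
  h:=\lfloor m^\eta\rfloor,\qquad
  w:=h\lceil\log h\rceil^2,\qquad
  \beta:=3(2r+1)\lceil m/h^r\rceil,\qquad
  s:=\lceil\beta^{1/r}\rceil .
\]
Then \(K=rw^{r-1}\le h^r\) and \(s\ge m^{1/r}/h\ge2K\). Since
\(\log K=O(\log h)\), the hypothesis of Lemma~\ref{lem:rigid} holds. Choose
\(\F\) of prime order greater than \(\max\{hs,w,K^2\}\) and polynomial in
\(m\). We have \(s^r\ge\beta\) and \(\log|\Sigma|=O(mh^{-r}\log m)\). Read each
symbol of \(\Sigma\) as a string of \(\beta\) bits, by recording which of its
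first \(\beta\) coordinates are nonzero. An array \([h]^r\to\Sigma\) is then an
assignment to the system of Lemma~\ref{lem:routing}, and every assignment
arises in this way.

Let \(\cF\) consist of the line sets whose word satisfies all constraints
located within its line. On a line that misses \([h]^r\), every word qualifies.
If the formula is satisfiable, Lemma~\ref{lem:rigid}(i) gives \(K\) members of
\(\cF\) whose union has size \(w^r\). Conversely, by
Lemma~\ref{lem:rigid}(ii), any \(K\) members with a union of size at most
\(w^r\) define an array satisfying every constraint. If \(|\cF|<K\), we reject.
Otherwise Lemma~\ref{lem:embed} produces an equivalent depth-two instance
\(I\) with
\[
  k=K+w^r=h^{r+o(1)} .
\]
There are \(K|\Sigma|^h\) line sets, so both \(|I|\) and the construction time
are at most \(2^{O(mh^{1-r}\log m)}\).

The choice of \(\eta\) gives \(k^\gamma\le\sqrt m\). The choice of \(r\) gives
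\[
  k^{1-\varepsilon}\cdot mh^{1-r}\log m
  =m\,h^{1-r\varepsilon+o(1)}\le m^{1-\eta+o(1)} .
\]
The formula is thus decided in time \(2^{O(m^{1-\eta/2})}\), contradicting SH.
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

\paragraph*{Scope}
The completeness theorems and the FPT algorithm need no complexity
assumption. Theorem~\ref{thm:fast} is the only result that relies on the
preprint of \citet{gaspers}. Theorem~\ref{thm:sh} allows a parameter factor
\(2^{k^{O(1)}}\), as in Theorem~\ref{thm:fast}, but not an arbitrary function
of \(k\). Its instances have unbounded degrees. We do not address the fourth
question of \citet{xu}, which concerns approximation.

\paragraph*{Conclusion}
With weights, the minimum cut that remains after \(k\) terminals are released
can evaluate an arbitrary circuit. With unit costs, releasing \(k\) terminals
lowers the flow by at most \(k\), and \(k\) small important cuts certify the
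decrease. This accounts for the difference between W[P] and W[1].

Two problems remain. For polynomially bounded costs, PPI is W[SAT]-hard and
in W[P], and we have not determined its exact class. For unit costs under SH,
the best exponent with a parameter factor \(2^{k^{O(1)}}\) is
\(O(k/(\log k)^{1/4})\) but not \(O(k^{1-\varepsilon})\) for any
\(\varepsilon>0\), and its precise order is open.

\end{document}
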